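# Voltage regulation in buck–boost converters with uncertain components and an unknown constant power load: sharp local speed limits for smooth time-invariant control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive regulators for a buck–boost converter with a constant power load (CPL) are usually designed for exactly known inductance and capacitance. This paper determines how fast the average model can recover from small perturbations when these values are only known to lie in intervals. The limits hold for all smooth, time-invariant controllers of finite order, adaptive or not, away from an operating condition at which exponential recovery is impossible. For a known load, the optimal worst-case rate is found in closed form with both components uncertain. For an unknown load, it is found in closed form when one component is uncertain, and with its sharp constant when both tolerances are small. Explicit controllers approach every limit. With known inductance and a small capacitance tolerance $\epsilon$, not knowing the load lowers the optimal rate from order $1/\epsilon$ to order $1/\sqrt{\epsilon}$. In that regime, the best design based on the standard immersion and invariance power estimator is asymptotically a factor $\sqrt2$ below the optimum.

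## I. Introduction

A tightly regulated converter draws nearly constant power from the stage that supplies it. The resulting negative incremental resistance is a well-known source of instability in vehicular systems and dc microgrids [1]. The problem is harder when the supplying stage is a buck–boost converter, whose zero dynamics are then unstable for both the current and the voltage [2].

Adaptive passivity-based controllers with stability proofs were obtained for this system in [2], [3]. Recent voltage-feedback designs need less model information [5], [6], but they assume a load with positive incremental conductance, which excludes a pure CPL.

The starting point here is the work of Soriano-Rangel, He, Mancilla-David and Ortega [4]. It combines a static law, designed for known power, with an immersion and invariance (I&I) estimator whose error decays at a freely chosen rate. Apart from noise sensitivity, adaptation thus appears to cost nothing. This conclusion rests on exact knowledge of the inductance $L$, the capacitance $C$ and the input voltage. In practice components have tolerances, and the input capacitor of an unknown load adds to $C$. The question is how much speed any redesign can then deliver.

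The closest methods come from robust control. For one real parameter entering as a gain, optimal margins follow from conformal mapping and Nevanlinna–Pick interpolation [7], [8], and the one-component problem below is of that type. Parameters entering affinely lead to an infinite-dimensional convex problem [9], whose dual can be read in terms of destabilizing frequency-dependent uncertainties [10]. The proofs below borrow that viewpoint and the positive-realness argument of [9]. The conflict between regulation and robustness was studied for unstructured uncertainty in [11]. With both $L$ and $C$ uncertain, however, the characteristic polynomial contains their product, so the affine theory does not determine the optimum.

For local recovery under smooth time-invariant control, the contributions are:

- The exact optimal rate for known power and simultaneous tolerances in $L$ and $C$
- The exact optimal rate for unknown power and one uncertain component and, when that component is $C$, one adaptive controller approaching it over a range of loads
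- The asymptotic loss caused by the I&I estimator of [4] when $L$ is known
- Sharp small-tolerance laws when $L$, $C$, the power and possibly the input voltage are all uncertain

Section II states the problem, Section III gives the results, Section IV evaluates them on an example, and Section V concludes. All proofs are in the Appendix.

## II. System model and problem formulation

### A. Model of the converter with a CPL

In continuous conduction, the average model is

$$
L\dot x_1=-(1-u)x_2+uE,\qquad C\dot x_2=(1-u)x_1-\frac{P}{x_2}. \tag{1}
$$

Here $x_1$ is the inductor current, $x_2$ the output voltage, $u\in[0,1]$ the duty ratio, $P>0$ the load power and $E>0$ the input voltage. A reference $x_{2\star}>0$ fixes the equilibrium

$$
x_\star(P,E)=(x_{1\star},x_{2\star}),\qquad x_{1\star}=\frac{P}{x_{2\star}}+\frac PE,\qquad u_\star=\frac{x_{2\star}}{E+x_{2\star}}.
$$

Introduce the variables

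$$
\xi_1=\frac{x_1-x_{1\star}}{x_{1\star}},\qquad
\xi_2=(1-u_\star)\frac{x_2-x_{2\star}}{x_{2\star}},\qquad
w=\frac{u-u_\star}{1-u_\star}-\xi_1-\frac{x_{2\star}}{E}\xi_2 .
$$

If $(P,E)$ is replaced by nearby constants $(P',E')$, the linearization of (1) is

$$
\tau_1\dot\xi_1=\xi_1+w+d_1,\qquad \tau_2\dot\xi_2=\xi_2-w+d_2, \tag{2}
$$

where $d_1=u_\star(E'-E)/E$, $d_2=(P-P')/P$ and

$$
\tau_1=\frac{LP(E+x_{2\star})}{E^2x_{2\star}},\qquad
\tau_2=\frac{Cx_{2\star}^2(E+x_{2\star})}{EP}.
$$

The numbers $1/\tau_1$ and $1/\tau_2$ are the unstable zeros associated with the voltage and the current, respectively.

### B. Problem formulation

**Assumption 1.** The positive constants $L\in[L_-,L_+]$ and $C\in[C_-,C_+]$ are unknown. The corresponding rectangle $\mathcal T=[\tau_1^-,\tau_1^+]\times[\tau_2^-,\tau_2^+]$ is not a single point and does not meet the line $\tau_1=\tau_2$.

The excluded line is $LP^2=CEx_{2\star}^3$. On it, $\xi_1+\xi_2$ is an uncontrollable unstable mode of (2), so no positive rate in the sense below is possible.

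**Assumption 2.** The controller has the form

$$
\dot z=F(z,x),\qquad u=U(z,x),
$$

with $z$ of any finite dimension and $F,U$ continuously differentiable. It has a rest state $z_\star$ with $F(z_\star,x_\star)=0$ and $U(z_\star,x_\star)=u_\star$. The data $F,U,z_\star$ are the same for all admissible $(L,C)$.

Let $\delta=|x(0)-x_\star(P,E)|+|P'-P|+|E'-E|$. A controller *has rate* $\alpha>0$ if, for each admissible $(L,C)$, there is $M$ such that

$$
|x(t)-x_\star(P',E')|\le M\delta e^{-\alpha t},\qquad t\ge0, \tag{3}
$$

whenever $z(0)=z_\star$ and $\delta$ is sufficiently small. Three scenarios are considered:

- Scenario 0 (known power): $P'=P$ and $E'=E$.
- Scenario 1 (unknown power, as in [4]): $P'$ is free and $E'=E$.
- Scenario 2 (unknown power and input voltage): both are free.

The supremum of the achievable rates in scenario $m$ is denoted by $\alpha_m$. Clearly $\alpha_0\ge\alpha_1\ge\alpha_2$.

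**Remark 1.** The state $z$ need not converge. Smooth on-line estimators of $L$ and $C$ are therefore covered, provided that their initial values do not depend on the true parameters. Switching laws and externally injected excitation are not covered. Neither are periodic controllers, which are known to enlarge gain margins [12].

## III. Speed limits and controllers that approach them

Let $g$ and $G$ be the minimum and maximum of $|\tau_2-\tau_1|$ on $\mathcal T$. They are attained at opposite corners $\tau^{\rm n}$ (near) and $\tau^{\rm f}$ (far). Put

$$
k=\sqrt{G/g}>1 .
$$

The designs are based on the control law

$$
u=\frac{x_2+Ev}{E+x_2}, \tag{4}
$$

$$
D(s)\,v=\big(D(s)+N_1(s)\big)\xi_1-N_2(s)\,\xi_2, \tag{5}
$$

where $s=d/dt$ and $D,N_1,N_2$ are real polynomials. Near the equilibrium, $u$ stays in $(0,1)$.

### A. Known power

**Proposition 1.** Under Assumptions 1 and 2,

$$
\boxed{\;\alpha_0=\frac{g+\sqrt{gG}}{\tau_1^+\tau_2^+-\tau_1^-\tau_2^-}\;} \tag{6}
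$$

Every smaller rate is achieved by a controller (4), (5) of order two.

*Proof:* See Appendix B, where the controller is given explicitly.

### B. Unknown power

**Proposition 2.** Let Assumptions 1 and 2 hold.

(i) If $L_-=L_+$, then

$$
\boxed{\;\alpha_1=\alpha_2=\frac1{2\tau_1}\left(\sqrt{\frac{k+1}{k-1}}-1\right)\;} \tag{7}
$$

Every smaller rate is achieved in scenario 2 by (4), (5) with

$$
\begin{aligned}
D&=\varepsilon s^3,\qquad N_1=-s(s+2\alpha)^2,\\
N_2&=\frac{s(s+2\alpha)^2(1-\tau_2^{\rm n}s)+4\Delta\alpha^2(s+\alpha)^2}{1-\tau_1s}.
\end{aligned} \tag{8}
$$

Here $\tau_2^{\rm n}$, $\Delta=\tau_2^{\rm f}-\tau_2^{\rm n}$ and the value $\alpha$ of (7) are computed for a slightly enlarged capacitance interval. The constant $\varepsilon$ is small and has the sign of $\Delta$.

(ii) Let $L_-=L_+$ and $0<\eta<1$, and let $\mathcal P$ be a compact interval of loads satisfying Assumption 1. A single controller of order four has rate $(1-\eta)\alpha_1(P)$ in scenario 1 at every $P\in\mathcal P$.

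(iii) If $C_-=C_+$, then $\alpha_1=\alpha_0$.

*Proof:* See Appendix C.

For known $L$, (6) reduces to $\alpha_0=1/(\tau_1(k-1))$. The exact cost of not knowing the load is then expressed by

$$
\alpha_0=2\alpha_1(1+\tau_1\alpha_1).
$$

By (iii), this cost disappears when the capacitance is known.

### C. I&I power estimator

With a design value $\hat C$ in place of $C$, the scheme of [4] has the form

$$
u=\bar u(x,\hat P),\qquad
\hat P=P_I-\tfrac12\gamma\hat Cx_2^2,\qquad
\dot P_I=\gamma\big((1-u)x_1x_2-\hat P\big). \tag{9}
$$

Let $\alpha_{\rm I}$ be the supremum of its rates in scenario 1, over all $\gamma,\hat C>0$ and all continuously differentiable laws $\bar u$.

**Proposition 3.** Let Assumptions 1 and 2 hold with $L_-=L_+$, and let $\gamma_\star>0$ solve

$$
2(k^2-1)\,\gamma_\star\tau_1(1+\gamma_\star\tau_1)=1. \tag{10}
$$

Then $\alpha_{\rm I}\ge\gamma_\star$. As $[C_-,C_+]$ shrinks to a positive value at which $\tau_1\ne\tau_2$,

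$$
\frac{\alpha_{\rm I}}{\gamma_\star}\to1,\qquad \frac{\alpha_{\rm I}}{\alpha_1}\to\frac1{\sqrt2}.
$$

The same limits hold for the supremum over all controllers of order one.

*Proof:* See Appendix D.

### D. Unknown power with both components uncertain

**Proposition 4.** Fix nominal values $\bar\tau_1\ne\bar\tau_2$ and put $\rho=\bar\tau_1/\bar\tau_2$. Let $L$ and $C$ have relative tolerances $\pm\epsilon_1$ and $\pm\epsilon_2$, and let $\nu_m=\bar\tau_1\alpha_m$. Under Assumption 2, as $\epsilon_1,\epsilon_2\to0^+$ in any proportion, each of the quantities

$$
(\epsilon_1+\epsilon_2)\,\nu_0,\qquad
\epsilon_1\nu_1+2\epsilon_2\nu_1^2,\qquad
2(\epsilon_1+\epsilon_2)\,\nu_2^2
$$

converges to $|1-\rho|$.

*Proof:* See Appendix E.

Thus an unknown power makes the capacitance term quadratic in the rate. If the input voltage is also unknown, the same happens to the inductance term.

## IV. Numerical example

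Consider the ripple-based design of [4]: $E=15$ V, $x_{2\star}=25$ V, $P=30$ W, $L=5.859$ mH and $C=480\ \mu$F. Nominally, $\tau_1=1.25$ ms and $\tau_2=26.7$ ms. The table evaluates (6), (7) and (10) for known $L$, in s$^{-1}$. The entries are values of the formulas, not simulation results.

| Tolerance in $C$ | Known power, $\alpha_0$ | Unknown power, $\alpha_1$ | I&I design, $\gamma_\star$ |
|---|---|---|---|
| ±5% | 14 800 | 2070 | 1350 |
| ±10% | 7200 | 1340 | 835 |
| ±20% | 3370 | 828 | 473 |

With ±20% on both components, (6) gives $\alpha_0\approx1670$ s$^{-1}$. The most restrictive edge of that rectangle allows about $2780$ s$^{-1}$. The joint limit therefore cannot be found by varying one component at a time.

## V. Conclusions

Component tolerances impose a finite recovery rate on every smooth time-invariant regulator of a buck–boost converter with a CPL. For a small capacitance tolerance and known inductance, an unknown load changes the order of magnitude of this limit. Replacing the best I&I design by a controller of arbitrary order then gains asymptotically a factor $\sqrt2$, and no more.

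The results are local and concern the average model. The near-optimal controllers use high gains, and no uniform bound on $M$ or on their domain of attraction is claimed. For unknown power with both components uncertain, the optimum has been determined only asymptotically. Its exact value at finite tolerances remains open.

## Appendix

### A. Two lemmas

For a triple $(D,N_1,N_2)$ of real polynomials, define

$$
q_j=1-\tau_js,\qquad \chi(s;\tau)=Dq_1q_2+N_1q_2+N_2q_1 .
$$

The triple is *proper* if $D\not\equiv0$ and $\deg N_j\le\deg D$. Every triple is *admissible* for scenario 0. It is admissible for scenario 1 if $D(0)+N_1(0)=0$, and for scenario 2 if $D(0)=N_1(0)=0$.

**Lemma 1.** Fix a scenario and $\alpha>0$. All conditions on $\chi$ below are required for every $\tau\in\mathcal T$.

(a) If a controller of order $n$ has rate $\alpha$, there is a proper admissible triple with $\deg D\le n$ and $\chi\ne0$ in $\operatorname{Re}s>-\alpha$.

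(b) If a proper admissible triple has $\chi\neq0$ in $\operatorname{Re}s\ge-\alpha$, then (4), (5), realized in observer form with $\deg D$ states, has rate $\alpha$.

(c) Let an admissible triple satisfy $\deg D<n$ and $\deg N_j\le n$, with $n\ge1$. Suppose that $\chi$ has degree exactly $n+1$ and no zero in $\operatorname{Re}s\ge-\alpha$. Then (b) applies to $(D+\varepsilon s^n,N_1,N_2)$ for all small $\varepsilon$ with the sign of the leading coefficient of $\chi$.

*Proof.* (a) The linearized controller can be written as $Dw=N_1\xi_1-N_2\xi_2$. The triple is proper, independent of $\tau$ and without a common zero, and $\deg D\le n$. By (2), the Laplace transform of $\xi$ is

$$
-\frac1\chi
\begin{bmatrix}Dq_2+N_2&N_2\\ N_1&Dq_1+N_1\end{bmatrix}
\begin{bmatrix}\tau_1\xi_1(0)+d_1/s\\ \tau_2\xi_2(0)+d_2/s\end{bmatrix}. \tag{11}
$$

Divide (3) by $\delta$ and let $\delta\to0$ at fixed $t$. The linearized solutions then satisfy $\xi=O(e^{-\alpha t})$ when $d_1=d_2=0$, and $\xi_2=O(e^{-\alpha t})$ for all $d_1,d_2$ allowed in the scenario.

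By the first property, the four entries of the matrix in (11) vanish at any zero of $\chi$ in $\operatorname{Re}s>-\alpha$. At such a zero $N_1=N_2=0$, hence $D\ne0$ and $q_1=q_2=0$. This contradicts $\tau_1\ne\tau_2$. By the second property, the transform of $\xi_2$ has no pole at $0$, which gives admissibility.

(b) To first order, (4) gives $w=v-\xi_1$. Hence the characteristic polynomial of the closed-loop Jacobian is a constant multiple of $\chi$. By the implicit function theorem, the equilibrium persists for $(P',E')$ near $(P,E)$ and moves by $O(\delta)$. A quadratic Lyapunov function for the Jacobian gives local convergence to it at rate $\alpha$, uniformly for small $\delta$.

It remains to identify this equilibrium in scenarios 1 and 2. There (5) gives $D(0)v=-N_2(0)\xi_2$, with $N_2(0)=\chi(0;\tau)\ne0$. In scenario 1, $Ev=L\dot x_1=0$. In scenario 2, $D(0)=0$. In both cases $\xi_2=0$, so $x=x_\star(P',E')$.

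(c) The leading coefficient $c(\tau)$ of $\chi$ has constant sign on $\mathcal T$. The new polynomial is $\chi+\varepsilon s^nq_1q_2$. As $\varepsilon\to0$, $n+1$ of its zeros approach those of $\chi$, uniformly in $\tau$. The sum of the zeros shows that the remaining one is $-c(\tau)/(\varepsilon\tau_1\tau_2)+O(1)$. ∎

The line through $\tau^{\rm n}$ and $\tau^{\rm f}$ meets the diagonal at $(\tau_c,\tau_c)$, where

$$
\tau_c=\frac{\tau_1^+\tau_2^+-\tau_1^-\tau_2^-}{G-g}>0,\qquad
\tau_j^{\rm f}-\tau_c=k^2(\tau_j^{\rm n}-\tau_c). \tag{12}
$$

In particular, the right side of (6) equals $1/(\tau_c(k-1))$.

**Lemma 2.** Let a proper triple have $\chi\ne0$ for $\operatorname{Re}s\ge-\alpha$ and $\tau\in\mathcal T$. Let $\vartheta$ be a rational function with $\vartheta(\infty)=0$ and with values in $[0,1]$ on $\operatorname{Re}s=-\alpha$. Put

$$
\tau(s)=\tau^{\rm n}+\vartheta(s)(\tau^{\rm f}-\tau^{\rm n}).
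$$

If $\chi(s;\tau(s))$ has no pole in $\operatorname{Re}s>-\alpha$, then $\vartheta(1/\tau_c)\ne-1/(k^2-1)$.

*Proof.* For $0\le\mu\le1$, let

$$
R_\mu(s)=\frac{\chi\big(s;\tau^{\rm n}+\mu\vartheta(s)(\tau^{\rm f}-\tau^{\rm n})\big)}{\chi(s;\tau^{\rm n})}.
$$

On $\operatorname{Re}s=-\alpha$ the parameter lies in $\mathcal T$, so $R_\mu\ne0$ there. By properness, $R_\mu\to1$ at infinity, uniformly in $\mu$. Since $R_0=1$, the winding number of $R_1$ along this line is zero. Having no pole in the half-plane, $R_1$ has no zero there.

If $\vartheta(1/\tau_c)=-1/(k^2-1)$, then (12) gives $\tau(1/\tau_c)=(\tau_c,\tau_c)$. Both $q_1$ and $q_2$ then vanish at $s=1/\tau_c$, and so does $R_1$, a contradiction. ∎

### B. Proof of Proposition 1

Let $\alpha=1/(\tau_c(k-1))$.

*Upper bound.* A rate larger than $\alpha$ would give, by Lemma 1(a), a triple as in Lemma 2. Take

$$
\vartheta(s)=-\frac{\alpha^2}{s(s+2\alpha)}.
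$$

At $s=-\alpha+\mathrm i\omega$ it equals $\alpha^2/(\alpha^2+\omega^2)\in[0,1]$. The functions $1-s\tau_j(s)$ have no pole in the half-plane, so neither does $\chi(s;\tau(s))$. But $1/\tau_c=(k-1)\alpha$ gives $\vartheta(1/\tau_c)=-1/(k^2-1)$, contradicting Lemma 2.

*Construction.* Suppose first that both sides of $\mathcal T$ have positive length. Since $\chi$ is symmetric under exchange of the indices, assume $\tau_1<\tau_2$. Choose the time unit so that $\alpha=1$, and put $\sigma=s+1$. By (12), $\mathcal T$ is parametrized by

$$
\tau_j=\tau_c(1+\eta_jt_j),\qquad t_1,t_2\in[1,k^2],
$$

with constants $-k^{-2}<\eta_1<0<\eta_2$. Define

$$
\begin{aligned}
Q_j&=(k-1)q_j=k-\sigma-(\sigma-1)\eta_jt_j,\\
p_j(\sigma)&=(1+\eta_j)\sigma+1+k\eta_j,\\
e_j(\sigma)&=(t_j-1)\sigma^2+k^2-t_j .
\end{aligned}
$$

The coefficients of $p_j$ are positive, and so are $c_0=(k-1)(\eta_2-\eta_1)$ and $c_j=p_j(k)/|\eta_j|$. Select the triple

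$$
D=(k-1)^2c_0(\sigma+1),\qquad
N_1=(k-1)p_2(k)\,p_1^2,\qquad
N_2=-(k-1)p_1(k)\,p_2^2 ,
$$

which does not depend on $t_1,t_2$. It gives

$$
\chi=c_0(\sigma+1)Q_1Q_2+p_2(k)p_1^2Q_2-p_1(k)p_2^2Q_1 .
$$

Direct expansion yields the identities

$$
\eta_je_j=(k-\sigma)p_j-(\sigma+1)Q_j,\qquad
p_1(k)p_2-p_2(k)p_1=c_0(k-\sigma).
$$

They imply

$$
(\sigma+1)\chi=\eta_1\eta_2\big[c_0e_1e_2+(c_1e_2+c_2e_1)p_1p_2\big]. \tag{13}
$$

To check (13), substitute the first identity on the right and use the second to compare the coefficients of $1$, $Q_1$, $Q_2$ and $Q_1Q_2$.

For $\operatorname{Re}\sigma>0$, the functions $e_1/\sigma$, $e_2/\sigma$ and $p_1p_2/\sigma$ have positive real part, because each is a nonzero nonnegative combination of $\sigma$, $1$ and $1/\sigma$. Therefore

$$
\frac{\sigma(\sigma+1)\chi}{\eta_1\eta_2\,e_1e_2p_1p_2}
=\frac{c_0\sigma}{p_1p_2}+\frac{c_1\sigma}{e_1}+\frac{c_2\sigma}{e_2}
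$$

has positive real part. Hence $\chi\ne0$ for $\operatorname{Re}s>-1$, on the whole rectangle. By (13), $\chi$ has degree exactly three unless $t_1=t_2=1$.

Given any $\mathcal T$ and any rate below (6), apply this construction to a slightly larger rectangle containing $\mathcal T$ in its interior. Since (6) is continuous in the endpoints, Lemma 1(c) with $n=2$ gives the required controller. ∎

### C. Proof of Proposition 2

(i) Here $\tau_c=\tau_1$. Let $\alpha$ be the value in (7) and $\nu=\alpha\tau_1$, so that

$$
(1+2\nu)^2=\frac{k+1}{k-1},\qquad 2\nu(1+\nu)=\frac1{k-1}.
$$

Take

$$
\vartheta(s)=-\frac{4\alpha^2(s+\alpha)^2}{s^2(s+2\alpha)^2}.
$$

At $s=-\alpha+\mathrm i\omega$ it equals $4\alpha^2\omega^2/(\alpha^2+\omega^2)^2\in[0,1]$. Moreover,

$$
\vartheta(1/\tau_1)=-\frac{4\nu^2(1+\nu)^2}{(1+2\nu)^2}=-\frac1{k^2-1}. \tag{14}
$$

The only pole of $1-s\tau_2(s)$ in the half-plane is a simple one at $0$. In $\chi=q_2(Dq_1+N_1)+N_2q_1$, it is cancelled whenever $D(0)+N_1(0)=0$. Lemmas 1(a) and 2 therefore give $\alpha_1\le\alpha$.

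Conversely, the numerator of $N_2$ in (8) is $s(s+2\alpha)^2(1-s\tau_2(s))$. It vanishes at $1/\tau_1$ by (14), so $N_2$ is a cubic polynomial. The triple $(0,N_1,N_2)$ is admissible for scenario 2. For $\tau_2=\tau_2^{\rm n}+\theta\Delta$ and $\sigma=s+\alpha$, it gives

$$
\chi=\Delta\big[\theta\sigma^4+(4-2\theta)\alpha^2\sigma^2+\theta\alpha^4\big].
$$

For $0<\theta\le1$, the bracket is a quadratic in $\sigma^2$ with positive coefficients and discriminant $16(1-\theta)\alpha^4\ge0$. Its roots are negative, so all four zeros of $\chi$ lie on $\operatorname{Re}s=-\alpha$. Enlarging the capacitance interval slightly and applying Lemma 1(c) with $n=3$ gives every smaller rate. Hence $\alpha_2\ge\alpha$.

(ii) By compactness, one enlargement and one $\varepsilon$ place all zeros of $\chi$ in $\operatorname{Re}s<-(1-\eta)\alpha_1(P)$ for every $P\in\mathcal P$. The coefficients in (8) depend smoothly on $P$ near $\mathcal P$. Take $\lambda>\max_{\mathcal P}\alpha_1$ and use the estimator

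$$
\dot{\hat P}=\lambda\Big(\frac{Ex_{2\star}}{E+x_{2\star}}x_1-\hat P\Big),\qquad
r=\frac{\dot{\hat P}}{\lambda\hat P}.
$$

Combine it with (4) and with the observer-form realization of

$$
Dv=\frac{(D+N_1)(s+\lambda)}{s}\,r-N_2\,\xi_2 ,
$$

whose coefficients are evaluated at $\hat P$. The factor multiplying $r$ is a polynomial of degree at most three. This controller has order four and does not use $P$.

At the equilibrium for load $P$, one has $\hat P=P$, while $r$, $\xi_2$ and the three realization states vanish. The dependence of the coefficients on $\hat P$ therefore does not enter the Jacobian. To first order $r=s\xi_1/(s+\lambda)$, so the characteristic polynomial is a multiple of $(s+\lambda)\chi$. Estimate (3) follows as in Lemma 1(b).

(iii) When $\tau_2$ is known, replacing $(D,N_2)$ by $(D+c,\,N_2-cq_2)$ leaves $\chi$ unchanged. Apply this to the proper triple of Proposition 1 with $c=-D(0)-N_1(0)$. The result is proper and admissible for scenario 1. ∎

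### D. Proof of Proposition 3

*Construction.* Choose $\gamma=\gamma_\star$, and let $\hat C$ be the capacitance corresponding to $\tau_2^{\rm n}$. Define $\bar u$ by (4) and

$$
v=K\Big(\frac{x_1}{x_{1\star}}-\frac{\hat P}{P}+\mu\xi_2\Big),\qquad \mu=\frac{\tau_2^{\rm n}}{\tau_1},
$$

where $P$ and $x_{1\star}$ are design constants. For every $P'$, the point $x=x_\star(P',E)$, $\hat P=P'$ is an equilibrium.

With $\pi=(\hat P-P)/P$, the estimator in (9) linearizes to

$$
(s+\gamma)\pi=\gamma\big((1-\tau_2^{\rm n}s)\xi_2-w\big).
$$

Eliminating $\pi$ from $\xi_1+w=K(\xi_1-\pi+\mu\xi_2)$ gives

$$
D=\gamma-\frac{s+\gamma}{K},\qquad
N_1=-\Big(1-\frac1K\Big)(s+\gamma),\qquad
N_2=\mu(s+\gamma)-\gamma(1-\tau_2^{\rm n}s).
$$

For $\tau_2=\tau_2^{\rm n}+\theta\Delta$, equations (10) and (12) yield the characteristic polynomial

$$
\chi=(\mu-1)\Big(\frac{\theta s^2}{2\gamma}+s+\gamma\Big)+\frac{\tau_1}{K}\,s(s+\gamma)q_2 .
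$$

In the variable $\sigma=s+\gamma$, the quadratic is $\theta\sigma^2/(2\gamma)+(1-\theta)\sigma+\theta\gamma/2$. For $0<\theta\le1$, its zeros satisfy $\operatorname{Re}s\le-\gamma$.

Enlarge the interval slightly and let $|K|\to\infty$ with $K(1-\mu)>0$. As in Lemma 1(c), two zeros of $\chi$ approach those of the quadratic and the third tends to $-\infty$. Hence $\alpha_{\rm I}\ge\gamma_\star$.

*Upper bound.* Let a controller of order one have rate $\alpha\ge\gamma_\star/2$, and put $\nu=\alpha\tau_1$. Take the triple of Lemma 1(a), multiplied by $s+\alpha$ if necessary, with $D$ monic of degree one. Admissibility gives $Dq_1+N_1=-s(\tau_1s+\beta)$ for some real $\beta$. Thus

$$
\frac{\partial\chi}{\partial\tau_2}=s^2(\tau_1s+\beta),\qquad
|\chi(1/\tau_1;\tau^{\rm n})|=\frac{g\,|1+\beta|}{\tau_1^2}.
$$

The cubic $\chi$ has leading coefficient $\tau_1\tau_2$ and all its zeros in $\operatorname{Re}s\le-\alpha$. Its coefficients in powers of $s+\alpha$ are therefore nonnegative, and

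$$
0\le\alpha\,\partial_s\chi(-\alpha;\tau)\le\chi(0;\tau)\le\chi(1/\tau_1;\tau),\qquad
\chi(1/\tau_1;\tau)\ge\tau_1\tau_2\alpha^3 .
$$

Since $\chi(0;\tau)$ does not depend on $\tau$, the values of $\alpha\,\partial_s\chi(-\alpha;\tau)$ at $\tau^{\rm n}$ and $\tau^{\rm f}$ differ by at most $\chi(1/\tau_1;\tau^{\rm n})$. Using $|\Delta|=(k^2-1)g$, one obtains

$$
(k^2-1)\nu^2\,|3\nu-2\beta|\le|1+\beta|,\qquad
|1+\beta|\ge\frac{\tau_2^{\rm n}}{g}\nu^3 .
$$

As the interval shrinks, $k\to1$ and $\nu\to\infty$. The second inequality gives $|3\nu-2\beta|/|1+\beta|\to2$, and the first then gives $2(k^2-1)\nu^2\le1+o(1)$. The claims follow because

$$
2(k^2-1)(\gamma_\star\tau_1)^2\to1,\qquad 2(k^2-1)(\alpha_1\tau_1)^2\to2 . \qquad ∎
$$

### E. Proof of Proposition 4

The limit for $\nu_0$ follows from (6). Let $m\in\{1,2\}$, and set $m_1=m$ and $m_2=2$. For fixed $\lambda>0$, define $\alpha=\nu/\bar\tau_1$ by

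$$
\sum_{j=1}^2\epsilon_j(2\nu)^{m_j}=2\lambda|1-\rho| .
$$

Then $\nu\to\infty$. It suffices to show that, for small tolerances, the rate $\alpha$ is achievable in scenario $m$ if $\lambda<1$ and is not achievable if $\lambda>1$.

*Interpolation conditions.* Write $\tau_j=\bar\tau_j(1+\epsilon_j\theta_j)$ with $\theta\in[-1,1]^2$. Put $\bar q_j=1-\bar\tau_js$ and $y_j=\epsilon_j\bar\tau_js/\bar q_j$. Then

$$
\chi=f_0+\theta_1f_1+\theta_2f_2+\theta_1\theta_2f_3, \tag{15}
$$

where $f_0=\chi(s;\bar\tau)$ and

$$
f_1=-\epsilon_1\bar\tau_1s(D\bar q_2+N_2),\quad
f_2=-\epsilon_2\bar\tau_2s(D\bar q_1+N_1),\quad
f_3=\epsilon_1\epsilon_2\bar\tau_1\bar\tau_2s^2D. \tag{16}
$$

These functions satisfy

$$
f_3=-y_2f_1-y_1f_2-y_1y_2f_0 . \tag{17}
$$

The poles of $y_1,y_2$ cancel in (17) exactly when $f_1=-y_1f_0$ at $s=1/\bar\tau_2$ and $f_2=-y_2f_0$ at $s=1/\bar\tau_1$. Admissibility means that $f_2=O(s^2)$ at the origin and, if $m=2$, also that $f_1=-\epsilon_1\bar\tau_1sf_0+O(s^2)$.

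The variable $b=s/(s+2\alpha)$ maps $\operatorname{Re}s>-\alpha$ onto the unit disc. When $f_0\ne0$ there, the conditions above, together with $f_1(0)=0$, read

$$
\frac{f_j}{f_0}=\ell_jb+b^{m_j}S_j(b),\qquad S_j(b_j)=a_j,\qquad j=1,2, \tag{18}
$$

with $S_j$ holomorphic in the disc. Here $\ell_j=0$, except that $\ell_1=-2\nu\epsilon_1$ when $m=2$, and

$$
b_1=\frac{\rho}{\rho+2\nu},\quad b_2=\frac1{1+2\nu},\quad
a_1=-\frac{\epsilon_1(\rho+2\nu)(1+2\nu)^{m-1}}{1-\rho},\quad
a_2=\frac{\epsilon_2(1+2\nu)^2}{1-\rho}.
$$

In particular $b_j\to0$, $\ell_j\to0$ and $|a_1|+|a_2|\to2\lambda$.

*Upper bound.* Suppose that the rate $\alpha$ is achieved along a sequence of tolerances tending to zero. By Lemma 1(a), (15) has no zero in the disc for any $\theta\in[-1,1]^2$. Hence $f_1/f_0$ and $f_2/f_0$ are holomorphic, vanish at $0$ and omit the values $\pm1$. By Montel's theorem, a subsequence converges locally uniformly to functions $T_1,T_2$. By (18),

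$$
T_j=\bar a_jb^{m_j}+O(b^{m_j+1}),\qquad |\bar a_1|+|\bar a_2|=2\lambda,
$$

with $\bar a_j$ real.

On each circle $|b|=r\in(0,1)$ one has $|s|\ge\alpha r\to\infty$, so $y_j\to0$. By (17) and the maximum principle, $f_3/f_0\to0$ locally uniformly. Hurwitz's theorem then shows that $1+\theta_1T_1+\theta_2T_2$ has no zero in the disc for any $\theta\in[-1,1]^2$.

For $0\le\mu\le1$, consider

$$
H_\mu(b)=1-\frac\mu2\sum_{j=1}^2\operatorname{sgn}(\bar a_j)\Big[\Big(\frac br\Big)^{m_j}+\Big(\frac rb\Big)^{m_j}\Big]T_j(b).
$$

This function is holomorphic in the disc. On $|b|=r$ the coefficients of $T_1,T_2$ lie in $[-1,1]$, so $H_\mu\ne0$ there. Since $H_0=1$, the argument principle gives

$$
H_\mu(0)=1-\frac\mu2\sum_j|\bar a_j|r^{m_j}\ne0\qquad\text{for all }\mu\in[0,1].
$$

Thus $\sum_j|\bar a_j|r^{m_j}<2$. Letting $r\to1$ yields $\lambda\le1$.

*Construction.* Let $\lambda<1$ and fix $r\in(\sqrt\lambda,1)$. Put $A_j=a_j/r^{m_j}$ and $B_j=(rb)^{m_j}$, and start from

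$$
f_0=1+\sum_{j=1}^2\frac{|A_j|B_j^2}{1-B_j^2},\qquad f_j=\frac{A_jB_j}{1-B_j^2}.
$$

For $|B|<1$, the number $(B^2\pm B)/(1-B^2)=\pm B/(1\mp B)$ has real part greater than $-1/2$. Hence, on the closed disc and for all $\theta\in[-1,1]^2$,

$$
\operatorname{Re}(f_0+\theta_1f_1+\theta_2f_2)\ge1-\frac{|A_1|+|A_2|}2\ge1-\frac{\lambda}{r^2}-o(1).
$$

To enforce (18), add $(\ell_jb+h_jb^{m_j})f_0$ to $f_j$, where

$$
h_j=a_j-\frac{a_j}{(1-B_j^2)f_0}\bigg|_{b=b_j}.
$$

Since $b_j\to0$, one has $h_j\to0$, so these corrections tend to zero uniformly.

Now define $f_3$ by (17). By (18), it has no pole in the closed disc and is $O(s^2)$ at the origin. On the unit circle $|y_j|\le\epsilon_j$, so $f_3\to0$ uniformly on the closed disc by the maximum principle. For small tolerances, (15) therefore has positive real part on the closed disc, including the point $b=1$, which is $s=\infty$.

Multiply $f_0,\dots,f_3$ by a real common denominator in $s$, of degree $n+1\ge2$, with zeros in $\operatorname{Re}s<-\alpha$. Solving (16) gives an admissible polynomial triple with $\deg D<n$ and $\deg N_j\le n$. Its polynomial $\chi$ is (15), because (17) determines $f_0$ from $f_1,f_2,f_3$. This polynomial has degree exactly $n+1$ and no zero in $\operatorname{Re}s\ge-\alpha$. Lemma 1(c) completes the proof. ∎
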